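\documentclass{amsart}
\usepackage{amssymb}

\begin{document}

\title[Three layer networks with few discontinuous units]{A three layer neural network with $\lceil 3d/2\rceil$ discontinuous units can represent any bounded function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2020, Ismailov showed that Kolmogorov's three-layer network, which has $2d+1$ hidden units, implements every function on the $d$-cube. We ask whether every classifier can be implemented by hidden units that emit only finitely many values, and how many such units are needed. We prove that in Kolmogorov's network one bit per unit is enough. If the top unit may be any continuous function, then for smooth inner functions the least number of units is exactly $\lceil 3d/2\rceil$. The same number is necessary and sufficient for representing all bounded functions with bounded outer functions. With unbounded outer functions the least number is $d+1$.
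\end{abstract}

\maketitle

\section{Introduction}

Classification is one of the main tasks of neural networks. A classifier takes finitely many values, so on a connected domain it is either constant or discontinuous. The classical theorems on exact representation by networks concern continuous functions and do not apply to it. This paper is about the exact representation of classifiers and, more generally, of bounded functions.

Throughout, $d\geq 2$ and $\mathbb{I}=[0,1]$. Kolmogorov \cite{Kol} constructed $m=2d+1$ \emph{inner functions}
\begin{equation}\label{inner}
z_k(\mathbf{x})=\sum_{j=1}^{d}\phi_{kj}(x_j),\qquad k=1,\dots,m,
\end{equation}
such that every continuous function on $\mathbb{I}^d$ is a sum of continuous \emph{outer functions} of $z_1,\dots,z_m$. Hecht-Nielsen \cite{Hecht} read this formula as a three-layer network with $m$ hidden units and a top unit that adds. The network turned out to need no continuity of the target.

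\bigskip

\textbf{Theorem 1} (Ismailov \cite{Is}; Ismayilova and Ismailov \cite{II} for the bounded case). \textit{Let $m=2d+1$. There are continuous functions of the form \eqref{inner} such that every $F:\mathbb{I}^d\to\mathbb{R}$ can be written as}
\begin{equation}\label{sum}
F(\mathbf{x})=\sum_{k=1}^{m}h_k(z_k(\mathbf{x})).
\end{equation}
\textit{If $F$ is bounded, the $h_k$ can be taken bounded.}

\bigskip

Dzhenzher \cite{Dz} recently showed that this result survives countable families of reparameterisations of the hidden layer. The number of units in the bounded case is optimal. Indeed, by Sternfeld's work on uniformly separating families \cite{St78,St85} (see also \cite{Kh}), if $z_1,\dots,z_m$ are continuous and every bounded $F$ has the form \eqref{sum} with bounded $h_k$, then $m\geq 2d+1$.

Shorter representations are known when the inner functions may be discontinuous too. Interleaving the digits of $x_1,\dots,x_d$ then leaves a single outer function (see, e.g., \cite{Sch}). Set theorists have also studied representations $\Phi(h_1(x_1),h_2(x_2))$ of arbitrary functions with a Borel function $\Phi$, whose existence is independent of the usual axioms \cite{LMSW}. What distinguishes Theorem 1 is that all the discontinuity of $F$ is carried by one layer of univariate functions, while everything before and after that layer is continuous. We keep this feature.

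The proofs in \cite{Dz,Is,II} extend linear functionals or use Banach space duality. They produce real-valued outer functions even when $F$ takes only the values $0$ and $1$. This suggests a question that does not seem to have been considered: \emph{can every classifier be implemented by hidden units that send only finitely many values to the top unit, and how many such units are needed?}

We show that Kolmogorov's own network can do this with the values $0$ and $1$. However, a top unit that receives finitely many symbols has no reason to confine itself to addition. We therefore also consider the networks
\begin{equation}\label{net}
y=\Phi\big(h_1(z_1(\mathbf{x})),\dots,h_m(z_m(\mathbf{x}))\big),\qquad \Phi:\mathbb{R}^m\to\mathbb{R}\ \text{continuous}.
\end{equation}
When the $h_k$ are finitely valued, continuity is no restriction on $\Phi$. One might expect the least possible $m$ to be $d$, $d+1$ or $2d+1$. For smooth inner functions it is $\lceil 3d/2\rceil$.

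Several of our tools have precedents. The balance between $d+1$ good and $d$ bad terms is Kolmogorov's. Inner functions were chosen by Baire category in \cite{Kah}, and inequality \eqref{rank} below is a linear analogue of the Schanuel-type inequalities for generic functions in model theory \cite{Zil}. In the proof of Theorem 3, the colouring of a graph of bounded out-degree and the use of a subdivided complete graph as an obstruction are adapted from the theory of homomorphisms of edge-coloured graphs \cite{AM,GG}.

\section{Main results}

The first theorem concerns the top unit that adds.

\bigskip

\textbf{Theorem 2.} \textit{Let $z_1,\dots,z_{2d+1}$ be Kolmogorov's inner functions from \cite{Kol}, and let $M$ be a positive integer. For every $F:\mathbb{I}^d\to\{0,\dots,M\}$ there are $h_k:\mathbb{R}\to\{0,\dots,M\}$ such that}
\begin{equation*}
F(\mathbf{x})=\sum_{k=1}^{2d+1}h_k(z_k(\mathbf{x}))-dM,\qquad \mathbf{x}\in\mathbb{I}^d.
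\end{equation*}

\bigskip

For $M=1$ this says that membership in an arbitrary subset of the cube is decided by a vote of the hidden units, in which the right answer always wins by $d+1$ to $d$. Applying this to each binary digit of a function $F:\mathbb{I}^d\to[0,1]$ gives $F=\sum_k h_k\circ z_k-d$ with $0\leq h_k\leq 1$. Thus Theorem 2 contains the bounded case of Theorem 1, and by Sternfeld's bound the number $2d+1$ in it cannot be reduced.

The next theorem is our principal result.

\bigskip

\textbf{Theorem 3.} (a) \textit{Let $m=\lceil 3d/2\rceil$. There are inner functions \eqref{inner} with increasing $\phi_{kj}\in C^\infty(\mathbb{I})$, and a continuous piecewise linear function $\Phi$, such that every $F:\mathbb{I}^d\to[0,1]$ is implemented exactly by the network \eqref{net} with suitable $h_k$. The $h_k$ are bounded by a constant depending only on $d$. If $F$ takes $r$ values, each $h_k$ takes at most $r(2d+2)^{m+1}$ values.}

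(b) \textit{There is a function $F:\mathbb{I}^d\to\{0,1\}$ with the following property. Let $m<3d/2$, and let $z_1,\dots,z_m:\mathbb{I}^d\to\mathbb{R}$ be any functions that are all continuously differentiable on some open ball in $\mathbb{I}^d$. Then for all bounded $h_k$ and all continuous $\Phi$,}
\begin{equation*}
\sup_{\mathbf{x}\in\mathbb{I}^d}\big|F(\mathbf{x})-\Phi\big(h_1(z_1(\mathbf{x})),\dots,h_m(z_m(\mathbf{x}))\big)\big|\geq\frac12 .
\end{equation*}

\bigskip

So with fewer units than in (a), no network approximates the classifier in (b) better than the constant $1/2$ does. In (b) the $z_k$ need not have the form \eqref{inner} and may be chosen after $F$. For instance, they may be computed by networks of any depth with smooth or ReLU activations.

The last theorem shows that the threshold $3d/2$ is caused by boundedness.

\bigskip

\textbf{Theorem 4.} (a) \textit{Let $m=d+1$. There are inner functions \eqref{inner} with increasing $\phi_{kj}\in C^\infty(\mathbb{I})$, and a continuous $\Phi$, such that every $F:\mathbb{I}^d\to\mathbb{R}$ is implemented exactly by \eqref{net} with suitable, possibly unbounded, $h_k$.}

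(b) \textit{If $m\leq d$ and $z_1,\dots,z_m$ are continuous, then some $F:\mathbb{I}^d\to\{0,1\}$ is not implemented by \eqref{net} for any $h_k$ and any continuous $\Phi$.}

\bigskip

The positive statements rest on two conditions on a family $z=(z_1,\dots,z_m)$ with $m>d$. They take the place of Condition (Z) in \cite{Is}.

\bigskip

\textit{Condition (K):} There are sets $E_1,\dots,E_m\subset\mathbb{I}^d$ such that $z_k$ is one-to-one on $E_k$, and each point of $\mathbb{I}^d$ belongs to at least $m-d$ of them.

\medskip

\textit{Condition (S):} If $z_k(\mathbf{x})=z_k(\mathbf{y})$ for $d$ different indices $k$, then $\mathbf{x}=\mathbf{y}$.

\bigskip

When (K) holds, we remove points from the $E_k$ so that each of the sets
\begin{equation*}
O(\mathbf{x})=\{k:\ \mathbf{x}\in E_k\}
\end{equation*}
has exactly $m-d$ elements. Since $z_k$ is one-to-one on $E_k$, a univariate function may be prescribed freely at the points $z_k(\mathbf{x})$, $\mathbf{x}\in E_k$.

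\bigskip

\textbf{Proof of Theorem 2.} We use the following facts from \cite{Kol}. For each $n\in\mathbb{N}$ and $k=1,\dots,2d+1$ there is a finite family $\mathcal{C}_{k,n}$ of cubes, whose diameters tend to zero uniformly as $n\to\infty$. Different cubes of $\mathcal{C}_{k,n}$ have disjoint images under $z_k$. For fixed $n$, each point of $\mathbb{I}^d$ is covered by $\mathcal{C}_{k,n}$ for at least $d+1$ values of $k$.

Take a nonprincipal ultrafilter $\mathcal{U}$ on $\mathbb{N}$, and put $\mathbf{x}$ in $E_k$ if the set of $n$ for which $\mathcal{C}_{k,n}$ covers $\mathbf{x}$ belongs to $\mathcal{U}$. There are only finitely many sets of $d+1$ indices, so each $\mathbf{x}$ lies in at least $d+1$ of the $E_k$. Two distinct points of $E_k$ are both covered by $\mathcal{C}_{k,n}$ for infinitely many $n$. For large such $n$ they lie in different cubes, so $z_k$ separates them. Thus (K) holds. This is the only property of the $z_k$ that we need.

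For each $\mathbf{x}$ let $\nu_{\mathbf{x}}:O(\mathbf{x})\to\{0,\dots,d\}$ be the increasing bijection. Given a function $u$ on $\mathbb{I}^d$ with nonnegative integer values, define univariate functions $u^{(k)}$ by
\begin{equation*}
u^{(k)}(z_k(\mathbf{x}))=\left\lfloor\frac{u(\mathbf{x})+\nu_{\mathbf{x}}(k)}{d+1}\right\rfloor,\qquad \mathbf{x}\in E_k,
\end{equation*}
and by $u^{(k)}=0$ outside $z_k(E_k)$. The sum of the displayed numbers over $k\in O(\mathbf{x})$ is $u(\mathbf{x})$. Hence
\begin{equation}\label{split}
\sum_{k=1}^{2d+1}u^{(k)}\circ z_k=u+Tu,\qquad\text{where}\quad Tu(\mathbf{x})=\sum_{k\notin O(\mathbf{x})}u^{(k)}(z_k(\mathbf{x})).
\end{equation}
The operator $T$ is order preserving and $T0=0$. The sum defining it has $d$ terms, so for every positive integer $L$,
\begin{equation}\label{contr}
0\leq u-v\leq(d+1)L\quad\Longrightarrow\quad 0\leq u^{(k)}-v^{(k)}\leq L,\quad 0\leq Tu-Tv\leq dL .
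\end{equation}

Put $G=F+dM$, so that $dM\leq G\leq(d+1)M$, and define
\begin{equation*}
u_0=v_0=0,\qquad u_{n+1}=G+Tv_n,\qquad v_{n+1}=Tu_n .
\end{equation*}
Three properties follow by induction on $n$. First, both sequences are nondecreasing, because $T$ preserves order. Second, $u_n,v_n\leq(d+1)L$ with $L=(d+1)M$, because this bound and \eqref{contr} give $u_{n+1},v_{n+1}\leq L+dL$. Third,
\begin{equation*}
0\leq u_n-v_n\leq(d+1)M,
\end{equation*}
because this bound and \eqref{contr} show that $u_{n+1}-v_{n+1}=G-(Tu_n-Tv_n)$ lies between $G-dM$ and $G$.

At each point the two sequences are therefore eventually constant. Let $u$ and $v$ be their limits. The value $Tu_n(\mathbf{x})$ depends only on the values of $u_n$ at a fixed set of at most $d$ points, and likewise for $v_n$. So we may pass to the limit:
\begin{equation*}
u=G+Tv,\qquad v=Tu,\qquad 0\leq u-v\leq(d+1)M .
\end{equation*}
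Set $h_k=u^{(k)}-v^{(k)}$. By \eqref{contr} these functions take values in $\{0,\dots,M\}$, and by \eqref{split}
\begin{equation*}
\sum_{k=1}^{2d+1}h_k\circ z_k=(u-Tv)+(Tu-v)=G .
\end{equation*}
This proves Theorem 2. \hfill$\square$

\bigskip

For the other theorems we need (K) and (S) with fewer than $2d+1$ functions.

\bigskip

\textbf{Lemma 1.} \textit{For every $m>d$ there are increasing $\phi_{kj}\in C^\infty(\mathbb{I})$ such that the functions \eqref{inner} satisfy Conditions (K) and (S).}

\bigskip

\textbf{Proof.} Let $W=\{1,\dots,d\}\times\mathbb{I}$ be a disjoint union of $d$ intervals. Write $\phi_k(j,t)=\phi_{kj}(t)$, and regard $\phi=(\phi_1,\dots,\phi_m)$ as a point of the Fr\'echet space $X=C^\infty(W,\mathbb{R}^m)$.

All $d\times d$ minors of the $m\times d$ Vandermonde matrix $(k^{j-1})$ are nonzero. Choose $\delta\in(0,1)$ so that this remains true whenever each entry is changed by less than $\delta$. Let $X_0\subset X$ be the nonempty open set on which $\max_t|\phi_{kj}'(t)-k^{j-1}|<\delta$ for all $k,j$. For $\phi\in X_0$ the $\phi_{kj}$ are increasing, and the mean value theorem gives
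\begin{equation*}
z_k(\mathbf{x})-z_k(\mathbf{y})=\sum_{j=1}^d\phi_{kj}'(\xi_{kj})(x_j-y_j)
\end{equation*}
with some $\xi_{kj}\in\mathbb{I}$. Hence (S) holds for every $\phi\in X_0$.

For a finite set $V\subset W$, let $r_k(V)$ be the dimension of the $\mathbb{Q}$-linear span of the real numbers $\phi_k(w)$, $w\in V$. We claim that some $\phi\in X_0$ satisfies
\begin{equation}\label{rank}
\sum_{k=1}^m r_k(V)\geq(m-1)|V|\qquad\text{for all finite }V\subset W .
\end{equation}

Fix $n\geq1$ and pairwise disjoint closed intervals $J_1,\dots,J_n\subset W$ with rational endpoints. Fix also a real subspace $L\subset\mathbb{R}^{m\times n}$ spanned by rational matrices, with $\dim L<(m-1)n$. Let $Y$ be the set of $\phi\in X$ for which the matrix $(\phi_k(w_i))_{k,i}$ lies outside $L$ for all $w_1\in J_1,\dots,w_n\in J_n$. By compactness, $Y$ is open.

To see that $Y$ is dense, take $\beta_i\in C^\infty(W)$ equal to $1$ on $J_i$ and to $0$ on the other chosen intervals. Given $\phi\in X$ and $b\in\mathbb{R}^{m\times n}$, replace $\phi_k$ by $\phi_k-\sum_i b_{ki}\beta_i$. The result lies outside $Y$ only if $b$ is a value of the smooth map
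\begin{equation*}
J_1\times\dots\times J_n\times L\to\mathbb{R}^{m\times n},\qquad (w_1,\dots,w_n,\ell)\mapsto(\phi_k(w_i))_{k,i}-\ell .
\end{equation*}
The domain has dimension less than $mn$, so these values form a null set. Thus there are arbitrarily small $b$ for which the result lies in $Y$.

There are countably many sets $Y$, so by Baire's theorem some $\phi\in X_0$ belongs to all of them. Let $V=\{w_1,\dots,w_n\}$. Expanding the numbers $\phi_k(w_i)$ in a basis of their $\mathbb{Q}$-span shows that the row $(\phi_k(w_i))_i$ is a real combination of $r_k(V)$ rational vectors. Hence the whole matrix lies in a subspace spanned by $\sum_k r_k(V)$ rational matrices. Since the $w_i$ can be enclosed in disjoint intervals as above, \eqref{rank} follows.

We now use Rado's theorem \cite{Rado}. It states that if $(B_\alpha)$ is any indexed family of finite subsets of a vector space, and for every $n$ the union of any $n$ members spans a space of dimension at least $n$, then there is a linearly independent family of representatives $b_\alpha\in B_\alpha$. Regard $\mathbb{R}^m$ as a vector space over $\mathbb{Q}$, let $\mathbf{e}_k$ be the coordinate vectors, and put
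\begin{equation*}
B_w=\{\phi_1(w)\mathbf{e}_1,\dots,\phi_m(w)\mathbf{e}_m\},\qquad w\in W .
\end{equation*}
The union of the $B_w$ with $w\in V$ spans a space of dimension $\sum_k r_k(V)$. By \eqref{rank}, Rado's theorem applies to the family in which each $B_w$ occurs $m-1$ times. For each $w$ it selects the vectors $\phi_k(w)\mathbf{e}_k$ for all indices $k$ but one, which we call $\kappa(w)$. Consequently, for each $k$, the numbers $\phi_k(w)$ with $\kappa(w)\neq k$ form a linearly independent family over $\mathbb{Q}$.

Put
\begin{equation*}
E_k=\{\mathbf{x}\in\mathbb{I}^d:\ \kappa(j,x_j)\neq k\ \text{ for }j=1,\dots,d\}.
\end{equation*}
Each point is excluded from at most $d$ of these sets. If $\mathbf{x},\mathbf{y}\in E_k$ and $\sum_j\phi_k(j,x_j)=\sum_j\phi_k(j,y_j)$, linear independence forces $x_j=y_j$ for all $j$. So (K) holds. \hfill$\square$

\bigskip

\textbf{Proof of Theorem 3(a).} Take the functions from Lemma 1. A unit $k\in O(\mathbf{x})$ can report the correct value $F(\mathbf{x})$. The difficulty is that the other $d$ units may report the values of $F$ at other points, and the top unit must tell the reports apart using finitely many symbols.

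Call $\mathbf{y}$ a \emph{rival} of $\mathbf{x}$ if $\mathbf{y}\neq\mathbf{x}$ and $z_k(\mathbf{y})=z_k(\mathbf{x})$ for some $k\in O(\mathbf{y})$. Since $z_k$ is one-to-one on $E_k$, such a $k$ lies outside $O(\mathbf{x})$, and for given $\mathbf{x}$ it determines $\mathbf{y}$. Hence each point has at most $d$ rivals.

For each $l=1,\dots,m$ form a directed graph on $\mathbb{R}$ as follows. Draw an arrow from $z_l(\mathbf{x})$ to $z_l(\mathbf{y})$ whenever $\mathbf{x}\in E_l$, $\mathbf{y}$ is a rival of $\mathbf{x}$, and $z_l(\mathbf{x})\neq z_l(\mathbf{y})$. At most $d$ arrows leave any vertex. Every finite subgraph therefore has a vertex of degree at most $2d$, and by induction it can be properly coloured with $2d+1$ colours. By the compactness theorem of de Bruijn and Erd\H{o}s \cite{BE}, the same is true of the whole graph. Fix a proper colouring $\chi_l:\mathbb{R}\to\{0,\dots,2d\}$, and put
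\begin{equation*}
\chi(\mathbf{x})=\big(\chi_1(z_1(\mathbf{x})),\dots,\chi_m(z_m(\mathbf{x}))\big).
\end{equation*}

We claim that $\chi(\mathbf{x})\neq\chi(\mathbf{y})$ whenever $\mathbf{y}$ is a rival of $\mathbf{x}$. Suppose that the two vectors are equal. Then $z_l(\mathbf{x})=z_l(\mathbf{y})$ for every $l\in O(\mathbf{x})$, since otherwise an arrow would join two vertices of the same colour. As $O(\mathbf{x})$ is nonempty, this makes $\mathbf{x}$ a rival of $\mathbf{y}$. By the same argument, $z_l(\mathbf{x})=z_l(\mathbf{y})$ for every $l\in O(\mathbf{y})$. The sets $O(\mathbf{x})$ and $O(\mathbf{y})$ must then be disjoint, because $z_l$ is one-to-one on $E_l$. Thus $z_l(\mathbf{x})=z_l(\mathbf{y})$ for at least
\begin{equation*}
2(m-d)\geq d
\end{equation*}
indices $l$. This contradicts (S) and proves the claim.

Now define univariate functions $f_k$ and $\chi_{kl}$ by
\begin{equation*}
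f_k(z_k(\mathbf{y}))=F(\mathbf{y}),\qquad \chi_{kl}(z_k(\mathbf{y}))=\chi_l(z_l(\mathbf{y})),\qquad \mathbf{y}\in E_k,
\end{equation*}
and by $f_k=0$, $\chi_{kl}=-1$ outside $z_k(E_k)$. Only the $f_k$ depend on $F$. Writing $z_k$ for $z_k(\mathbf{x})$, we have
\begin{equation}\label{max}
F(\mathbf{x})=\max_{1\leq k\leq m}\Big(f_k(z_k)-\sum_{l=1}^m\big|\chi_{kl}(z_k)-\chi_l(z_l)\big|\Big).
\end{equation}
Indeed, for $k\in O(\mathbf{x})$ the $k$th expression equals $F(\mathbf{x})$. For $k\notin O(\mathbf{x})$, either $z_k(\mathbf{x})\notin z_k(E_k)$, or $z_k(\mathbf{x})=z_k(\mathbf{y})$ for a rival $\mathbf{y}\in E_k$. In both cases the sum over $l$ is at least $1$, so the $k$th expression is at most $0\leq F(\mathbf{x})$.

It remains to pack the output of each unit into one number. The vector $(\chi_k(t),\chi_{k1}(t),\dots,\chi_{km}(t))$ has at most $N=(2d+2)^{m+1}$ values. Number them, let $q_k(t)\in\{0,\dots,N-1\}$ be the number of the value at $t$, and put
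\begin{equation*}
h_k(t)=2q_k(t)+f_k(t)\in[0,2N].
\end{equation*}
The intervals $[2q,2q+1]$ are disjoint. Hence $f_k(t)$, $\chi_k(t)$ and $\chi_{kl}(t)$ are recovered from $h_k(t)$ by continuous piecewise linear functions that do not depend on $F$. Substituting these functions in \eqref{max} gives $\Phi$. If $F$ takes $r$ values, then $f_k(t)$ has at most $r$ possible values for each value of $q_k(t)$, so $h_k$ takes at most $rN$ values. \hfill$\square$

\bigskip

For the sums \eqref{sum}, representation is obstructed by finite sets called closed paths \cite{Is}. The next lemma provides finite obstructions for the networks \eqref{net}. We write $\mathfrak{c}$ for the cardinality of the continuum.

\bigskip

\textbf{Lemma 2.} \textit{Let $m<3d/2$, let $U\subset\mathbb{R}^d$ be an open ball, and let $z\in C^1(U,\mathbb{R}^m)$. Let $N\in\mathbb{N}$, and let $Q\subset\mathbb{R}^d$ have cardinality less than $\mathfrak{c}$. Then there are disjoint finite sets $A,B\subset U\setminus Q$ such that, for all maps $\chi_1,\dots,\chi_m:\mathbb{R}\to\{1,\dots,N\}$, some $\mathbf{x}\in A$ and $\mathbf{y}\in B$ satisfy}
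\begin{equation}\label{same}
\chi_k(z_k(\mathbf{x}))=\chi_k(z_k(\mathbf{y})),\qquad k=1,\dots,m .
\end{equation}

\bigskip

\textbf{Proof.} We use two standard facts about a $C^1$ map on an open subset of a Euclidean space. Its rank is constant on some nonempty open set, namely the set where the rank is largest. If the rank is constant and smaller than the dimension of the domain, then every nonempty fibre contains an arc.

Suppose first that $z$ has rank less than $d$ everywhere. Then some fibre of $z$ contains distinct points $\mathbf{x},\mathbf{y}\notin Q$, and we take $A=\{\mathbf{x}\}$, $B=\{\mathbf{y}\}$.

Otherwise $m\geq d$. After renumbering, $z_1,\dots,z_d$ are $C^1$ coordinates on an open subset of $U$, which we identify with a product $P\times J$ of an open set $P\subset\mathbb{R}^{d-1}$ and an open interval $J$. In these coordinates
\begin{equation*}
z(p,\tau)=(p,\tau,g(p,\tau)),\qquad g\in C^1(P\times J,\mathbb{R}^c),\quad c=m-d .
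\end{equation*}
The assumption on $m$ means that $2c\leq d-1$. The case $c=0$ is allowed.

Put $n=N^m+1$. By Ramsey's theorem there is $R$ such that every $2$-colouring of the pairs from an $R$-element set is constant on the pairs from some $n$-element subset. Choose distinct $\tau_1,\dots,\tau_R\in J$ such that no slice $P\times\{\tau_i\}$ meets $Q$, and let $g_i=g(\cdot,\tau_i)$. After shrinking $P$ finitely many times, we may assume that each of the maps
\begin{equation*}
G_{ij}=(g_i,g_j):P\to\mathbb{R}^{2c},\qquad i<j,
\end{equation*}
has constant rank. After renumbering, either all the ranks with $i<j\leq n$ are less than $d-1$, or all of them equal $d-1$. From now on, indices run from $1$ to $n$.

We shall find vectors $w_i\in\mathbb{R}^c$ and points $p_{ij}=p_{ji}\in P$, $i\neq j$, such that
\begin{equation}\label{clique}
g_i(p_{ij})=w_i\quad(i\neq j),\qquad\quad p_{ij}\neq p_{il}\quad(i,j,l\text{ distinct}).
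\end{equation}
Fix $p_0\in P$. If the ranks are less than $d-1$, take $w_i=g_i(p_0)$. Each fibre $G_{ij}^{-1}(w_i,w_j)$ contains $p_0$ and is therefore infinite. We choose $p_{ij}$ in this fibre, taking different points for different pairs $i<j$.

If the ranks equal $d-1$, then $2c=d-1$ and each $G_{ij}$ is a diffeomorphism near $p_0$. For $w=(w_1,\dots,w_n)$ in a small open ball $\Omega$ about $(g_1(p_0),\dots,g_n(p_0))$, let $p_{ij}(w)=p_{ji}(w)$ be the value of the local inverse of $G_{ij}$ at $(w_i,w_j)$. For distinct $i,j,l$, the set of $w$ with $p_{ij}(w)=p_{il}(w)$ is closed in $\Omega$. It has empty interior, because a change of $w_j$ alone moves $p_{ij}(w)$ and leaves $p_{il}(w)$ fixed. Finitely many such sets cannot cover $\Omega$, and any $w$ outside them gives \eqref{clique}.

By \eqref{clique}, the points $\mathbf{x}_{ij}=(p_{ij},\tau_i)$, $i\neq j$, are pairwise distinct, and
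\begin{equation*}
z(\mathbf{x}_{ij})=(p_{ij},\tau_i,w_i),\qquad z(\mathbf{x}_{ji})=(p_{ij},\tau_j,w_j).
\end{equation*}
None of them lies in $Q$. Put $A=\{\mathbf{x}_{ij}:i<j\}$ and $B=\{\mathbf{x}_{ji}:i<j\}$. Given $\chi_1,\dots,\chi_m$, apply $\chi_d,\dots,\chi_m$ coordinatewise to the $n$ vectors $(\tau_i,w_i)$. Since $n>N^m$, the results coincide for some $i<j$. The first $d-1$ coordinates of $z(\mathbf{x}_{ij})$ and $z(\mathbf{x}_{ji})$ are equal, so $\mathbf{x}_{ij}$ and $\mathbf{x}_{ji}$ satisfy \eqref{same}. \hfill$\square$

\bigskip

\textbf{Proof of Theorem 3(b).} Consider all triples $(U,z,N)$ in which $U\subset\mathbb{I}^d$ is an open ball, $z\in C^1(U,\mathbb{R}^m)$ for some $m<3d/2$, and $N\in\mathbb{N}$. There are $\mathfrak{c}$ of them, and we index them by the ordinals $\alpha<\mathfrak{c}$. By transfinite recursion, let $A_\alpha,B_\alpha$ be the sets given by Lemma 2 for the triple with index $\alpha$ and for
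\begin{equation*}
Q=\bigcup_{\beta<\alpha}(A_\beta\cup B_\beta).
\end{equation*}
This is a union of fewer than $\mathfrak{c}$ finite sets, so the lemma applies. Let $F$ be the indicator function of $\bigcup_\alpha A_\alpha$. It vanishes on every $B_\alpha$.

Suppose that for some $z_k$, $h_k$ and $\Phi$ as in the statement the supremum equals $1/2-\eta$ with $\eta>0$. Let $z$ be $C^1$ on the ball $U$, and let $|h_k|\leq C$ for all $k$. By uniform continuity we can divide $[-C,C]$ into $N$ intervals so that $\Phi$ oscillates by less than $2\eta$ on every product of $m$ of them. Let $\chi_k(t)$ be the number of the interval containing $h_k(t)$, and let $\alpha$ be the index of $(U,z|_U,N)$.

Some $\mathbf{x}\in A_\alpha$ and $\mathbf{y}\in B_\alpha$ satisfy \eqref{same}. The outputs of the network at these points therefore differ by less than $2\eta$. But the output is at least $1/2+\eta$ at $\mathbf{x}$ and at most $1/2-\eta$ at $\mathbf{y}$, a contradiction. \hfill$\square$

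\bigskip

\textbf{Proof of Theorem 4.} (a) Apply Lemma 1 with $m=d+1$. The sets $E_k$ now form a partition of $\mathbb{I}^d$, and $z$ is one-to-one by (S). Define $\zeta_k:\mathbb{R}\to\mathbb{R}^m$ by $\zeta_k(z_k(\mathbf{y}))=z(\mathbf{y})$ for $\mathbf{y}\in E_k$. Outside $z_k(E_k)$, let $\zeta_k$ be a fixed vector not in $z(\mathbb{I}^d)$. The squared Euclidean distance
\begin{equation*}
\Delta_k(\mathbf{x})=\|z(\mathbf{x})-\zeta_k(z_k(\mathbf{x}))\|^2
\end{equation*}
vanishes precisely on $E_k$. We may therefore put $f_k(z_k(\mathbf{y}))=F(\mathbf{y})/\prod_{l\neq k}\Delta_l(\mathbf{y})$ for $\mathbf{y}\in E_k$, and $f_k=0$ elsewhere. Then
\begin{equation*}
F(\mathbf{x})=\sum_{k=1}^m f_k(z_k(\mathbf{x}))\prod_{l\neq k}\Delta_l(\mathbf{x}),
\end{equation*}
since on $E_k$ all terms but the $k$th vanish. The right side is a fixed polynomial $\Pi$ in the $m$ vectors $(z_k,\zeta_k(z_k),f_k(z_k))\in\mathbb{R}^{m+2}$. Take a continuous surjection $\pi:\mathbb{R}\to\mathbb{R}^{m+2}$, choose $h_k(t)$ so that $\pi(h_k(t))=(t,\zeta_k(t),f_k(t))$, and set $\Phi(s_1,\dots,s_m)=\Pi(\pi(s_1),\dots,\pi(s_m))$.

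(b) If $z$ is not one-to-one, take any $F$ that separates two points of a fibre. Otherwise, by invariance of domain, $m=d$ and $z(\mathbb{I}^d)$ contains a cube $\mathbf{a}+[0,\delta]^d$ with $\delta>0$. Let $F$ be the indicator function of the set where $z_1-a_1=z_2-a_2$, and suppose that \eqref{net} implements it.

There are $t\in[0,\delta]$ and $t_n\in[0,\delta]\setminus\{t\}$ with $h_2(a_2+t_n)\to h_2(a_2+t)$. Otherwise $h_2$ would map an interval one-to-one onto a discrete, hence countable, subset of $\mathbb{R}$. The network gives $0$ at $z=\mathbf{a}+(t,t_n,0,\dots,0)$ and gives $1$ at $z=\mathbf{a}+(t,t,0,\dots,0)$. This contradicts the continuity of $\Phi$. \hfill$\square$

\section{Conclusion}

Every classifier on $\mathbb{I}^d$ can be implemented by a three-layer network whose hidden units emit finitely many values. With a top unit that adds, $2d+1$ units of one bit each decide membership in any set. With a general top unit and smooth inner functions, $\lceil 3d/2\rceil$ units are necessary and sufficient, and $O(d\log d)$ bits per unit are enough. Unbounded outer functions reduce the number of units to $d+1$.

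The lower bound $\lceil 3d/2\rceil$ is proved for inner functions that are $C^1$ on some ball. For merely continuous or Lipschitz inner functions, Theorems 3(a) and 4(b) place the least number of bounded units between $d+1$ and $\lceil 3d/2\rceil$. It is therefore $3$ when $d=2$, and we do not know its value for $d\geq3$. Finally, our constructions use the axiom of choice, as does the proof of Theorem 1. They determine what these networks can represent, and we make no claim that the outer functions are measurable or can be learned efficiently.

\end{document}
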